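# What Calibrated Monotonic Networks Can Approximate: A Characterization by Monotonic Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

To make a medical image classifier explainable, Wargnier-Dauchelle et al. use networks with non-negative weights and two reflected activations, and calibrate them by setting every bias to zero. With biases, such ReLU networks approximate every continuous monotonic function. We determine what is left after calibration. For ReLU networks of unrestricted width without max-pooling, a continuous function on $\mathbb R^n$ is a locally uniform limit of calibrated networks if and only if it can be written
$$F(x)=\langle u(x),x^+\rangle-\langle v(x),x^-\rangle,$$
where $u$ and $v$ are non-negative and scale-invariant, $u$ is non-decreasing and $v$ is non-increasing. Thus calibration forces the explanation of the output to be monotonic too, and this is the only restriction. Three hidden layers suffice, and two do not when $n\ge3$. We deduce guarantees for relevance maps and a convex formulation of training. We also characterize the limits when max-pooling is allowed and, under a mild regularity assumption, the activations for which calibration costs nothing.

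*Keywords:* Monotonic network, Calibration, Approximation, Relevance propagation, Interpretability

## 1. Introduction

In critical domains, an explanation is most useful when the architecture guarantees it. In [1], an encoder is followed by a monotonic network $M$, so that larger features always mean a more pathological prediction. The weights of $M$ are non-negative, and its channels use either an activation $r$ or the reflection $-r(-\cdot)$. The network is also *calibrated*: its biases are zero, so non-negative features give a non-negative logit and non-positive features a non-positive one. The authors argue from a two-layer analysis that their parametrization is not very restrictive. We ask which functions it reaches at any width and depth.

With biases, the answer is known. Universal monotonic architectures go back to [2, 3]. In [4], constant depth is shown to suffice with threshold units. Reflected activations are used in [5], and [6] proves that three hidden layers alternating ReLU and its reflection interpolate any monotonic data. In [7], monotonic set functions vanishing at the origin are represented, but with non-zero biases. Conversely, bias-free ReLU networks with signed weights approximate every continuous positively homogeneous function [8]. For non-negative weights and biases, [9] derives scaling inequalities on the positive orthant. We know of no description of the class obtained with non-negative weights, zero biases and signed inputs.

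A calibrated ReLU network is clearly monotonic, positively homogeneous, and linear on the positive and on the negative orthant. These conditions turn out to be insufficient. The right condition combines two notions from elsewhere. A self-explaining model [10] is a linear model whose coefficients depend on the input. In cooperative game theory, a population monotonic allocation scheme [11] shares the value of each coalition so that nobody loses when the coalition grows; it is extended to partial participation in [12].

In this work, we prove that 1/ the limits of calibrated ReLU networks without max-pooling are exactly the continuous self-explaining models with non-negative, monotonic, scale-invariant coefficients, and that the optimal depth is three for three or more inputs. 2/ The relevance maps of these networks carry guarantees for finite changes of the features, and training them at unrestricted width is a convex problem for any convex loss. 3/ With max-pooling, a one-sided version of the condition characterizes the limits. 4/ Among locally Lipschitz activations having finite slopes at zero and at infinity, we identify those for which calibrated networks are universal.

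## 2. Methodology

Sections 2.1 and 2.2 define the networks and the explanations. In Section 2.3, we extract an explanation from a network. In Section 2.4, we build a network from an explanation. All statements concern $M$ as a function of its input features; the encoder plays no role.

### 2.1. Calibrated networks

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. These operations and all inequalities act coordinatewise, $\mathbf 1$ is the all-ones vector, and "monotonic" means non-decreasing.

Let $r$ be continuous and monotonic with $r(0)=0$, and let $\bar r(t)=-r(-t)$. In a *calibrated network*, each neuron applies $r$ or $\bar r$ to a non-negative linear combination of the inputs and of earlier neurons. The output is another such combination. This covers convolutions, average pooling and residual connections. Max-pooling is excluded, except in Section 3.3. The class is closed under sums, positive multiples, composition and the *mirror* $\bar M(x)=-M(-x)$. A *limit* of networks always means a limit uniform on compact sets.

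Until Section 3.4, $r$ is the ReLU, so $\bar r(t)=-t^-$. As $t=r(t)+\bar r(t)$, skip connections can be removed without changing the depth. The equal split of channels used in [1] is obtained by adding null neurons. A LeakyReLU $t^+-ct^-$ with $0<c<1$ gives the same limits at unrestricted depth, since it is a calibrated ReLU network and its iterates converge to the ReLU.

**Lemma 2.1.** *Let $F:\mathbb R^n\to\mathbb R$ be continuous. If a family of monotonic functions approximates $F$ on every finite set, then it approximates $F$ uniformly on every cube.*

*Proof.* Take a grid such that $F$ varies by at most $\varepsilon$ on each cell, and take $M$ within $\varepsilon$ of $F$ on the grid. Each $M(x)$ lies between the values of $M$ at the lowest and highest corners of the cell of $x$. Hence $|M(x)-F(x)|\le2\varepsilon$. □

### 2.2. Monotonic explanations

We compare inputs up to scale:
$$x\preceq y\iff tx\le y\ \text{ for some } t\ge0.$$
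This relation is reflexive and transitive, and each $y\ge0$ is above every point.

A *monotonic explanation* of a function $F$ on $X\subseteq\mathbb R^n$ is a pair of maps $u,v:X\to\mathbb R_+^n$ such that, on $X$,
$$F(x)=\langle u(x),x^+\rangle-\langle v(x),x^-\rangle, \tag{1}$$
$$x\preceq y\Rightarrow u(x)\le u(y),\qquad -x\preceq-y\Rightarrow v(x)\le v(y). \tag{2}$$
It is *pure* if the two inner products in (1) equal $F(x)^+$ and $F(x)^-$ respectively.

For $X=\mathbb R^n$, condition (2) says that:

- $u$ is non-decreasing and $v$ is non-increasing;
- both are invariant under positive scaling;
- $u$ is constant on $\{x\ge0\}$ and $v$ is constant on $\{x\le0\}$.

For continuous $F$, the last requirement can always be arranged. Indeed, the first two make $u$ constant on the open positive orthant. Then $F=\langle u(\mathbf 1),\cdot\rangle$ on the closed orthant, and we may reset $u$ to its maximum $u(\mathbf 1)$ there. The same holds for $v$.

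### 2.3. From a network to an explanation

**Proposition 2.2.**

*Assertion 1: If $(u,v)$ is a monotonic explanation of $g$, there are functions $\theta,\theta'$ with values in $[0,1]$ such that $(\theta u,\theta'v)$ is a pure monotonic explanation of $g$.*

*Assertion 2: Every calibrated ReLU network has a pure monotonic explanation on $\mathbb R^n$.*

*Proof.* Put $p(x)=\langle u(x),x^+\rangle$ and $q(x)=\langle v(x),x^-\rangle$, and define
$$\theta=\begin{cases}1&\text{if }q=0,\\ 0&\text{if }p=0<q,\\ (1-q/p)^+&\text{otherwise.}\end{cases}$$
Then $\theta p=(p-q)^+=g^+$. We check that $\theta(x)\le\theta(y)$ whenever $tx\le y$ with $t\geq 0$.

If $t=0$, then $y\ge0$, so $q(y)=0$ and $\theta(y)=1$.

If $t>0$, then $x\preceq y$ and $-y\preceq-x$. Moreover $y^+\ge tx^+$ and $y^-\le tx^-$. By (2),
$$p(y)\ge t\,p(x),\qquad q(y)\le t\,q(x),$$
which gives $\theta(y)\ge\theta(x)$.

So $\theta u$ satisfies (2). Exchanging $p$ and $q$ defines $\theta'$, with $\theta'q=g^-$, and the mirrored argument applies to $\theta'v$. This proves the first assertion.

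For the second, we follow the computational graph. The input $x_i$ is explained by $u=v=e_i$, the $i$-th basis vector. A non-negative combination of functions is explained by the same combination of their explanations. If $(u,v)$ explains $g$, then $(\theta u,0)$ explains $g^+$ and $(0,\theta'v)$ explains $-g^-$. We finally apply Assertion 1 to the output. □

This construction shares the positive value of each neuron among its inputs, in proportion to their positive contributions. That is the $\alpha=1$, $\beta=0$ rule of layer-wise relevance propagation [13]. The relevances $u_i(x)x_i^+$ are therefore computed in one backward pass.

### 2.4. From an explanation to a network

**Proposition 2.3.** *Let $X\subset\mathbb R^n$ have $m$ points. A function on $X$ is the restriction of a calibrated ReLU network if and only if it has a monotonic explanation on $X$. In that case three hidden layers suffice, with at most $2(m+1)(m+n)$ neurons if skip connections are used.*

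The layer pattern below is adapted from [4, 6], with the negative coordinates of the input replacing the biases. The decomposition into terms $x_i^+1_U(x)$ parallels the decomposition into veto games in [11].

*Proof.* Necessity is Proposition 2.2. For sufficiency, it is enough to realize $\langle u(x),x^+\rangle$ on $X$. The second term of (1) is then obtained by applying the same construction to $v(-\,\cdot)$ on $-X$ and taking the mirror.

*First layer.* Call $(x,y)\in X^2$ *admissible* if $x\not\preceq y$ and $x$ has a positive coordinate. For such a pair, $x$ is outside the closed polyhedral cone $\{ty-w:t\ge0,\ w\ge0\}$: the inequality $x\le ty$ would give $x\preceq y$ if $t>0$, and $x\le0$ if $t=0$. Separating $x$ from this cone gives $a_{xy}\ge0$ with
$$\langle a_{xy},x\rangle>0\ge\langle a_{xy},y\rangle.$$
On input $z$, the first layer computes all the $\langle a_{xy},z\rangle^+$ and all the $-z_j^-$.

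*Second layer.* For each $y\in X$, one $\bar r$ neuron computes $-Q_y$, where
$$Q_y(z)=\Big(\sum_jz_j^--\Lambda\sum_{x:\,(x,y)\text{ admissible}}\langle a_{xy},z\rangle^+\Big)^+ .$$
We have $Q_y(y)=\sum_jy_j^-$. For large $\Lambda$, we also have $Q_y(x)=0$ for every admissible pair $(x,y)$.

*Third layer.* Let $U\subseteq X$ be non-empty and upward closed for $\preceq$. Each $y\in X\setminus U$ has a negative coordinate, since otherwise it would be above the points of $U$. So $Q_y(y)>0$, and for large $\Lambda'$ the neuron
$$G_{i,U}(z)=\Big(z_i-\Lambda'\sum_{y\in X\setminus U}Q_y(z)\Big)^+$$
vanishes on $X\setminus U$.

Now let $x\in U$. If $x_i\le0$, then $G_{i,U}(x)=0$. If $x_i>0$, then $(x,y)$ is admissible for each $y\in X\setminus U$, so $G_{i,U}(x)=x_i$. Hence $G_{i,U}(x)=x_i^+1_U(x)$ on $X$.

*Output.* By (2), the superlevel sets of $u_i$ are upward closed. Thus $u_i$ is a non-negative combination of at most $m$ indicators $1_U$. The same combination of the $G_{i,U}$, summed over $i$, equals $\langle u(x),x^+\rangle$ on $X$. We used at most $m^2+n+m+mn$ neurons. □

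On the points $(\mathbf 1_S,-1)$, where $S$ ranges over sets of features, $\preceq$ is inclusion. So a non-negative set function has the form $S\mapsto M(\mathbf 1_S,-1)$ exactly when it is a game with a population monotonic allocation scheme.

## 3. Results

### 3.1. Characterization of calibrated ReLU networks

**Theorem 3.1.**

*Assertion 1: For a continuous $F:\mathbb R^n\to\mathbb R$, the following are equivalent:*

*(a) $F$ is a limit of calibrated ReLU networks;*

*(b) $F$ has a monotonic explanation;*

*(c) $F$ is a limit of calibrated ReLU networks with three hidden layers.*

*Assertion 2: For $n\ge3$, some calibrated ReLU network $M^*$ with values in $[0,1]$ on $[-1,1]^n$ is at uniform distance at least $1/5$ on this cube from every calibrated ReLU network with two hidden layers.*

*Proof.* Assume (a), with $M_k\to F$, and let $(u_k,v_k)$ explain $M_k$. We have
$$0\le u_k(x)\le u_k(\mathbf 1),\qquad \langle u_k(\mathbf 1),\mathbf 1\rangle=M_k(\mathbf 1),$$
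and similarly for $v_k$ at $-\mathbf 1$. All these maps therefore take values in one compact box. By Tychonoff's theorem, the sequence $(u_k,v_k)$ has a cluster point for pointwise convergence. It satisfies (1) and (2), which gives (b).

Proposition 2.3 and Lemma 2.1 show that (b) implies (c), and (c) clearly implies (a).

For the second assertion, it suffices to take $n=3$, as further inputs can be set to zero. Let
$$A=(1,0,-1),\qquad B=(1,-1,0),\qquad C=(A+B)/2 .$$
We claim that every network with two hidden layers satisfies
$$M(A)+M(B)\le M(\mathbf 1)+M(C)-M(-\mathbf 1). \tag{3}$$
Such a network is a sum of terms $g^+$ and $-g^-$, where
$$g=p-q,\qquad p=\sum_j\langle a^j,\cdot\rangle^+,\qquad q=\sum_j\langle b^j,\cdot\rangle^-,\qquad a^j,b^j\ge0.$$
We check (3) for each term.

For a term $-g^-$, the left side is non-positive. The right side is non-negative because $g(\mathbf 1)\ge0$ and $C\ge-\mathbf 1$.

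For a term $g^+$, the value at $-\mathbf 1$ is zero, and (3) follows from monotonicity if $g(A)\le0$ or $g(B)\le0$. Otherwise put $a=\sum_ja^j$. Then
$$p(A),\,p(B)\le a_1,\qquad g(\mathbf 1)=a_1+a_2+a_3,\qquad p(C)\ge a_1-\tfrac12(a_2+a_3).$$
As $q$ is convex and non-negative, $q(C)\le q(A)+q(B)$. Therefore
$$g(A)+g(B)\le2a_1-q(C)\le g(\mathbf 1)+g(C),$$
and (3) is proved.

In $X=\{A,B,C,\mathbf 1,-\mathbf 1\}$, the set $U=\{A,B,\mathbf 1\}$ is upward closed. Indeed, each of its points has a non-negative second or third coordinate, while both are negative for $C$ and $-\mathbf 1$. Proposition 2.3, with $u=1_Ue_1$ and $v=0$, gives a network $M^*$ equal to $1_U$ on $X$. By monotonicity its values on the cube lie in $[0,1]$. It violates (3) by $1$, so a network satisfying (3) differs from it by at least $1/5$ at one of the five points. □

### 3.2. Consequences for explicability and training

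**Corollary 3.2.** *Let $M$ be a calibrated ReLU network with pure explanation $(u,v)$, and let $R_i(x)=u_i(x)x_i^+$.*

*Assertion 1: The relevances $R_i(x)$ sum to $M(x)^+$, and each is monotonic in all the features.*

*Assertion 2: If $M(x)>0$ and $\alpha\ge0$, then*
$$M(x-\alpha)\le\langle u(x),(x-\alpha)^+\rangle,\qquad M(x+\alpha)\ge\langle u(x),(x+\alpha)^+\rangle .$$

*Assertion 3: If $z\le0$ and $y,y'\ge0$, then $M(z+y+y')\ge M(z+y)+M(z+y')$.*

*Proof.* The first two assertions follow from purity and from $u(x-\alpha)\le u(x)\le u(x+\alpha)$.

For the third, $(z+y+y')^+\ge(z+y)^++(z+y')^+$ and $u$ is monotonic, so the first inner product of (1) satisfies the inequality. The second inner product is non-negative and non-increasing, so its opposite satisfies it too. □

In the setting of [1], raising the features of one lesion never removes another lesion from a thresholded relevance map. Erasing any set of positive features lowers a positive logit by at least their total relevance. One backward pass thus bounds the effect of every non-negative counterfactual difference $\alpha$. The price is Assertion 3: on a healthy background, the evidence of two lesions cannot saturate.

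*An unreachable two-layer network.* Consider
$$g(x)=(2x_1+x_3)^++(2x_2+x_3)^+-(x_1+x_2+x_3)^++x_1+x_2 .$$
The argument of the third unit is the mean of the first two, so it is positive only if one of them is. Hence $\partial_3g\ge0$, and the linear terms give $\partial_1g,\partial_2g\ge0$. So $g$ is monotonic. It is also positively homogeneous and linear on both orthants, and all its kinks have non-negative normals. Yet
$$g(1,0,-1)=g(0,1,-1)=2,\qquad g(1,1,-1)=3 .$$
By Assertion 3, every calibrated ReLU network errs by at least $1/3$ at one of these points. The two-layer analysis of [1] assumes a surjective first weight matrix, and so does not cover this example.

Even with biases, no non-negative network with these two activations equals $g$ near the origin. In such a network $N$, the increment of each neuron near $0$ is obtained from the increment of its argument by $r$, $\bar r$, the identity or the zero map. So $N-N(0)$ is locally a calibrated network, which by homogeneity would equal $g$ everywhere.

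*Decisions.* The restriction bears mainly on the logits. Let $F$ be monotonic and positively homogeneous, and let $X$ be a finite set of points with no zero coordinate. On $X$, the number $t$ in the definition of $\preceq$ can be taken positive. Hence $u=1_{\{F>0\}}\mathbf 1$ and $v=1_{\{F<0\}}\mathbf 1$ satisfy (2), and Proposition 2.3 gives a calibrated network with the same signs as $F$ on $X$.

*Training.* By Proposition 2.3, the output vectors achievable on $m$ fixed feature vectors are given by (1), with $2mn$ unknowns subject to at most $2m^2n$ linear inequalities. Minimizing a convex loss of these outputs over calibrated ReLU networks of all sizes is therefore a convex program of polynomial size.

### 3.3. Max-pooling layers

We now also allow units that take the maximum of finitely many previously computed quantities. A *certificate* for $F$ at $x$ is a function $L(y)=\langle u,y^+\rangle-\langle v,y^-\rangle$, with constant vectors $u,v\ge0$, such that
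$$L(x)=F(x),\qquad L(y)\le F(y)\ \text{ for all } y\succeq x .$$

**Theorem 3.3.** *A continuous $F:\mathbb R^n\to\mathbb R$ is a limit of calibrated ReLU networks with max-pooling if and only if it has a certificate at every point. In that case, it is a limit of maxima of calibrated networks with one hidden layer.*

*Proof.* We first show that networks have certificates. Inputs have them, and non-negative combinations preserve them. A maximum inherits the certificate of an argument that attains it at $x$.

Let $L$ be a certificate for $g$ at $x$. Proposition 2.2 gives a pure monotonic explanation $(\tilde u,\tilde v)$ of $L$. For $y\succeq x$,
$$g(y)^+\ge L(y)^+\ge\langle\tilde u(x),y^+\rangle,\qquad g(y)^-\le L(y)^-\le\langle\tilde v(x),y^-\rangle .$$
The last inequality holds because either $-y\preceq-x$ or $y^-=0$. All these are equalities at $y=x$, so $g^+$ and $-g^-$ have certificates.

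Now let $M_k\to F$, with certificates $(u_k,v_k)$ at $x$. Taking $y=\mathbf 1$ bounds $u_k$. We may set $(v_k)_i=0$ when $x_i\ge0$, since then $y_i^-=0$ for all $y\succeq x$. The identity $\langle v_k,x^-\rangle=\langle u_k,x^+\rangle-M_k(x)$ bounds the other coordinates. A convergent subsequence gives a certificate for $F$.

Conversely, let $X$ be finite and let $L_x$ be a certificate at each $x\in X$. If $y\in X$ and $x\not\preceq y$, separating $y$ from the cone $\{tx+w:t\ge0,\ w\ge0\}$ gives $b_{xy}\ge0$ with $\langle b_{xy},x\rangle\ge0>\langle b_{xy},y\rangle$. For large $\Lambda$, the network
$$G_x=L_x-\Lambda\sum_{y\in X:\,x\not\preceq y}\langle b_{xy},\cdot\rangle^-$$
equals $F$ at $x$ and is at most $F$ on $X$. So $\max_xG_x=F$ on $X$, and Lemma 2.1 concludes. □

Max-pooling thus keeps a lower bound when features increase. It loses the guarantee for erased features: $\max(x_1,x_2)$ is unchanged when either coordinate of $(1,1)$ is erased.

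### 3.4. Other activation functions

The construction of [1] allows any standard increasing activation. We call $r$ *universal* if, in every dimension, each continuous monotonic $F$ with $F(0)=0$ is a limit of calibrated networks, with skip connections and without max-pooling.

**Theorem 3.4.** *Let $r$ be monotonic and locally Lipschitz with $r(0)=0$. Assume that $r(t)/t$ has a finite limit at each of $0^+$, $0^-$, $+\infty$ and $-\infty$. Then $r$ is universal if and only if it is not odd and, for every $\lambda>1$, the function $t\mapsto|r(\lambda t)|-\lambda|r(t)|$ takes both positive and negative values on $\mathbb R$.*

ReLU, LeakyReLU, ELU and tanh fail this test. The shifted softplus $\log\frac{1+e^t}2$ passes it, by strict convexity. The scaling obstruction is the one behind weak scalability in [9], and the use of flows for approximation is in the spirit of [14].

*Proof.* If $r$ is odd, every network is odd. If the function above is never positive for some $\lambda$, induction over the neurons gives $M(\lambda x)\le\lambda M(x)$ for $x\ge0$. If it is never negative, the reverse inequality holds. This proves necessity.

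For sufficiency, let $\mathcal U$ be the set of limits of one-input networks. It is a convex cone, closed under composition and mirror. For a tuple $z$ of reals, let $K(z)$ be the closure of $\{\varphi(z):\varphi\in\mathcal U\}$, with $\varphi$ applied to each entry. This is a convex cone, and $z'\in K(z)$ implies $K(z')\subseteq K(z)$. Below, $\sigma$ denotes $r$ or $\bar r$.

*Step 1: two points.* Let $s<t$ with $s\ne0$ and $t>0$. We claim that, over strictly increasing networks $\varphi$, the ratio $|\varphi(s)|/\varphi(t)$ has infimum $0$, and has supremum $1$ if $s>0$.

For $0<\kappa<1$, the hypothesis with $\lambda=1/\kappa$ shows that $\sigma(\kappa\tau)-\kappa\sigma(\tau)$ takes both signs as $\sigma$ and $\tau>0$ vary.

For every $\kappa>0$, we also have $|\sigma(-\kappa\tau)|<\kappa\sigma(\tau)$ for some $\sigma$ and $\tau>0$. Otherwise $|r(-\kappa\xi)|\ge\kappa|r(\xi)|$ for all real $\xi$. For $\kappa=1$, this makes $r$ odd. For $\kappa\neq1$, it gives $|r(\kappa^2\xi)|\ge\kappa^2|r(\xi)|$ for all $\xi$, against the hypothesis.

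Now suppose that the infimum or supremum had a value $\kappa$ other than the claimed one. Take $\varphi$ with ratio close to $\kappa$, choose the corresponding $\sigma$ and $\tau$ above, rescale so that $\varphi(t)=\tau$, and apply $\mathrm{id}+\sigma$. By continuity, the ratio moves strictly beyond $\kappa$, a contradiction.

*Step 2: positive points.* Let $p=(p_1,\dots,p_k)$ with $0<p_1<\dots<p_k$. Let $h_j\in\mathbb R^k$ have zeros before position $j$ and ones from position $j$ on. We claim that $h_j\in K(p)$.

Choose $\sigma_1$ such that $\sigma_1(t)/t$ rises between two positive points, and $\sigma_2$ such that $\sigma_2(t)/t$ falls between two positive points. Put
$$\varphi(t)=t+\sigma_1(t)+\Lambda\sigma_2(t/\Lambda),\qquad w(t)=\varphi(t)/t .$$
For large $\Lambda$, the assumed limits give $0<t_1<t_2<t_3<t_4$ with $w(t_1)<w(t_2)$ and $w(t_3)>w(t_4)$. Averaging $e^{-s}\varphi(e^st)$ against a narrow smooth probability density preserves these inequalities. So we may assume that $\varphi\in\mathcal U$ is strictly increasing and smooth on $t>0$.

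The maximum of $w$ on $[t_1,t_4]$ exceeds both end values. Hence some $c\in(t_1,t_4)$ has $w'(c)>0$ and $w(c)>w(t_4)$. After dividing $\varphi$ by $w(c)$, the point $c$ is a repelling fixed point and $\varphi(t_4)<t_4$. The neighboring fixed points satisfy $0\le c_-<c<c_+<\infty$, and they attract $(c_-,c)$ and $(c,c_+)$ respectively.

By Step 1 and a rescaling, we can move $p$ into $(c_-,c_+)$, with its first $j-1$ entries below $c$ and the others above. Iterating $\varphi$ sends these entries to $c_-$ and $c_+$. A rescaling, preceded by Step 1 if $c_->0$, gives $h_j$.

*Step 3: one negative point.* Let $z=(-y,p)$ with $y>0$. We claim that $(0,h_j)\in K(z)$. By Step 1, it suffices to reach $(-y',h_j)$ for some $y'\ge0$. By Step 2, it also suffices to reach $(0,p')$ with $p'$ positive and strictly increasing.

Suppose first that the two limits of $r(t)/t$ differ at zero, or differ at infinity. Rescalings of $r$ or $\bar r$ then converge to $t^+-ct^-$ with $0\le c<1$. Its iterates converge to $t^+$, which sends $z$ to $(0,p)$.

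Otherwise, let $a$ be the common limit at zero and $b$ the common limit at infinity. The forward flow of
$$\dot\xi=r(\xi)-\tfrac{a+b}2\,\xi$$
belongs to $\mathcal U$, because its small Euler steps are networks. We call the derivative of $\log|\xi|$ its *speed*, and put $\gamma=|a-b|/2$.

*Case $a<b$.* The speed tends to $-\gamma$ at zero and to $\gamma$ at infinity. By Step 1 and a rescaling, we may assume that it is negative on $[-y,0)$ and at least $\gamma/2$ on $[p_1,\infty)$. The $p_i$ then follow one trajectory to infinity, with fixed time lags $0=\tau_1<\dots<\tau_k$, while the negative entry stays bounded. Dividing by the position of $p_1$ gives, in the limit, $(0,e^{\gamma\tau_1},\dots,e^{\gamma\tau_k})$.

*Case $a>b$.* Fix $\delta>0$ such that the speed lies in $[\gamma/2,2\gamma]$ on $(0,\delta]$. Fix $Y>0$ such that it is negative at $-Y$, so that the flow preserves $[-Y,0]$. By Step 2, some $\varphi\in\mathcal U$ has $\varphi(p)$ arbitrarily close to $h_j$. Adding a small multiple of the identity makes it strictly increasing.

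Scale $\varphi(z)$ into $[-Y,\delta]$, and run the flow until its last entry equals $\delta$. Time lags are preserved, so each log-ratio of two positive entries is multiplied by a factor in $[1/4,4]$. As $\varphi(p)\to h_j$, the positive entries therefore tend to $\delta h_j$. The negative entry stays in $[-Y,0]$, and a convergent subsequence concludes.

*Case $a=b$.* Take the least $y^*\ge0$ such that $z^*=(-y^*,p)\in K(z)$. If $y^*=0$, we are done. Otherwise $z^*$ is a boundary point of $K(z^*)$. So some non-zero linear form $\ell=(\ell_0,\dots,\ell_k)$ is non-negative on $K(z^*)$ and vanishes at $z^*$.

For any network $\varphi$, induction over the neurons shows that $\varphi(t)/t$ has the same limit at $0$ and at $\pm\infty$. Thus $V(s)=e^{-s}(\varphi+\bar\varphi)(e^s)$ has equal limits at $\pm\infty$. Since $\varphi+\bar\varphi$ is odd,
$$e^{-s}\ell(\varphi(e^sz^*))+e^{-s}\ell(\bar\varphi(e^sz^*))=\sum_i\ell_iz_i^*\,V(s+\log|z_i^*|).$$
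As $\sum_i\ell_iz_i^*=0$, the integral of the right side over $[-T,T]$ tends to zero when $T\to\infty$. Both terms on the left are continuous and non-negative, so they vanish. In particular, $\ell(\varphi(z^*))=0$ for every network.

By Step 2, the vectors $\varphi(p)$ span $\mathbb R^k$, so $\ell_0\ne0$. Hence $\varphi(-y^*)$ is a fixed linear function of $\varphi(p)$, and it converges when $\varphi(p)\to h_j$. This proves the claim.

*Step 4: several inputs.* By Step 3 and monotonicity, each step function $H_c=1_{[c,\infty)}$ with $c>0$ is approximable on every finite set of reals. So is its mirror. On a finite $X\subset\mathbb R^n$, the approximable functions therefore form a convex cone stable under these steps. It contains $1_{\{x_i\ge c\}}$ for $c>0$ and $-1_{\{x_i<c\}}$ for $c\le0$. If $z\in X$ has $d\ge1$ positive coordinates, the cone contains
$$1_{\{x\ge z\}}=H_d\Big(\sum_{z_i>0}1_{\{x_i\ge z_i\}}-\sum_{z_i\le0}1_{\{x_i<z_i\}}\Big).$$
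For $c>0$, every $z\in X$ with $F(z)\ge c$ has a positive coordinate. Summing over these $z$ and applying $H_1$ gives $1_{\{F\ge c\}}$ on $X$. A non-negative combination of these indicators gives $F^+$, and the mirrored construction gives $-F^-$. Lemma 2.1 concludes. □

## 4. Conclusion

Zero biases were introduced in [1] to fix the sign of the logit on two orthants. For ReLU networks without max-pooling, they also force the output to be a sum of feature contributions whose coefficients are themselves monotonic. Conversely, every continuous function with such a scale-invariant explanation is approximated with three hidden layers. This gives two design rules: avoiding max-pooling preserves the guarantee on erased features, while a shifted softplus gives up the guarantee and restores universality.

Our uniform approximations use grids, so they are not efficient in high dimension. We have not determined which piecewise linear functions are represented exactly on all of $\mathbb R^n$, nor the limits obtained with other non-universal activations such as ELU.

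## References

[1] V. Wargnier-Dauchelle, T. Grenier, F. Durand-Dubief, F. Cotton, M. Sdika, Explainable monotonic networks and constrained learning for interpretable classification and weakly supervised anomaly detection, Pattern Recognition (2025).

[2] J. Sill, Monotonic networks, Advances in Neural Inf. Processing Systems 10 (1997).

[3] H. Daniels, M. Velikova, Monotone and partially monotone neural networks, IEEE Trans. on Neural Networks 21 (6) (2010) 906–917.

[4] D. Mikulincer, D. Reichman, Size and depth of monotone neural networks: interpolation and approximation, arXiv:2207.05275 (2022).

[5] D. Runje, S. M. Shankaranarayana, Constrained monotonic neural networks, in: Int. Conf. on Machine Learning, 2023, pp. 29338–29353.

[6] D. Sartor, A. Sinigaglia, G. A. Susto, Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations, in: Int. Conf. on Machine Learning, 2025. arXiv:2505.02537.

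[7] J. Weissteiner, J. Heiss, J. Siems, S. Seuken, Monotone-value neural networks: exploiting preference monotonicity in combinatorial assignment, arXiv:2109.15117 (2021).

[8] S. Bamberger, R. Heckel, F. Krahmer, Approximating positive homogeneous functions with scale invariant neural networks, arXiv:2308.02836 (2023).

[9] T. J. Piotrowski, R. L. G. Cavalcante, M. Gabor, Fixed points of nonnegative neural networks, J. of Machine Learning Research 25 (2024).

[10] D. Alvarez-Melis, T. Jaakkola, Towards robust interpretability with self-explaining neural networks, Advances in Neural Inf. Processing Systems 31 (2018).

[11] Y. Sprumont, Population monotonic allocation schemes for cooperative games with transferable utility, Games and Economic Behavior 2 (1990) 378–394.

[12] R. Branzei, D. Dimitrov, S. Tijs, Convex fuzzy games and participation monotonic allocation schemes, Fuzzy Sets and Systems 139 (2003).

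[13] S. Bach, A. Binder, G. Montavon, F. Klauschen, K.-R. Müller, W. Samek, On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation, PLoS ONE 10 (7) (2015).

[14] Q. Li, T. Lin, Z. Shen, Deep learning via dynamical systems: an approximation perspective, J. Eur. Math. Soc. 25 (2023).
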